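# Limits of the Gelbrich Approximation in Partially Observable Wasserstein Distributionally Robust Control: A Performance Guarantee and Two Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial observations, Wasserstein distributionally robust control (WDRC) is commonly made tractable by the Gelbrich bound, which keeps only two moments of the nominal distribution. We ask how much this loses in finite-horizon linear-quadratic problems, and whether the loss can be avoided. Let $T$ be the horizon, $\theta$ the Wasserstein radius, $\sigma^2$ the largest total variance of a nominal disturbance, and $\rho^*=(1+\sigma/\theta)^2$. An affine Gelbrich-based controller is within a factor $\rho^*$ of optimal when the adversary is nonadaptive and preserves the means. Against an adaptive adversary that may move the means, the factor is $(1+o(1))\rho^*$ as $\rho^*/\log(2T)\to\infty$. We then prove two lower bounds, valid for both adversaries and every fixed $\epsilon\in(0,1)$. First, for every $\sigma/\theta>0$, no design that uses a fixed number of moments can guarantee the factor $(1-\epsilon)\rho^*$. Second, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time controller can guarantee it, even for time-invariant plants with a two-point nominal distribution and $\sigma/\theta=\lceil T^\delta\rceil$, for any fixed rational $\delta>0$. Unlimited offline computation does not help unless $\mathrm{UP}\subseteq\mathrm{P/poly}$.

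## I. Introduction

Distributionally robust control designs a feedback law for the worst disturbance distribution near a nominal one. With full-state observations, the linear-quadratic (LQ) problem with a Wasserstein penalty is solved by a Riccati equation [3]. Partial observations change the problem, because the quality of a state estimate depends on the whole shape of the noise distribution.

Hakobyan and Yang [1] address this by replacing the Wasserstein distance with its Gelbrich lower bound. They obtain an affine controller and state an instance-dependent bound on the ratio of its worst-case cost to the optimal one. Their journal paper [2] observes that the approximation discards potentially useful information, and explains why the usual duality argument fails without it. This leaves open how large the loss can be and whether another tractable method could reduce it.

Later work identifies cases with no loss. Affine policies are optimal for Gaussian or elliptical nominal distributions in several related models [4]–[7]. These results do not cover general empirical distributions. On the negative side, computing a conditional mean exactly is #P-hard [5, Th. 2.1], but this does not rule out an efficient, nearly optimal controller. We are not aware of an earlier sharp approximation threshold for partially observable WDRC with general nominal distributions.

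In this work, we show that the relevant threshold is $\rho^*=(1+\sigma/\theta)^2$. A Gelbrich-based affine policy attains it exactly against nonadaptive mean-preserving adversaries. It attains it asymptotically against the adversary of [1] when $\rho^*\gg\log(2T)$ (Section III). This policy is computed jointly over the horizon and differs from the Riccati policy of [1], whose guarantees we do not use. We next show that no fixed number of higher moments improves the factor (Section IV-A). Our main result is that, under standard complexity assumptions, no polynomial-time controller improves it by any fixed fraction when $\sigma/\theta$ is a power of $T$ (Section IV-B). This holds even if the controller is nonlinear and is given the nominal distribution explicitly.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $e_1$ is the first coordinate vector. For a prime $q$, we identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ in real-valued expressions. The number of nonzero entries of $\nu$ is $\mathrm{wt}(\nu)$. Total variation distance is abbreviated TV. The class UP consists of the NP languages having a verifier that accepts at most one witness per input.

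### B. Problem Setup

We use the model of [1]:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t .$$
The initial state is Gaussian, possibly degenerate. Each $v_t\sim\mathcal N(0,M)$, with $M\succ0$, is independent of everything generated earlier. A control policy $\pi\in\Pi$ chooses $u_t$ as a measurable function of $I_t=(y_0,\dots,y_t,u_0,\dots,u_{t-1})$.

The nominal distribution $\mathbb Q_t$ has mean $\hat w_t$ and covariance $\hat\Sigma_t$. An adversary policy $\gamma\in\Gamma_{\mathcal D}$ chooses
$$\gamma_t(I_t)\in\mathcal D_t:=\{\mathbb P: W_2(\mathbb P,\mathbb Q_t)\le\theta\},\qquad \theta>0 .$$
Given the past $\mathcal F_t$, generated by $x_0,w_0,\dots,w_{t-1},v_0,\dots,v_t$, the disturbance $w_t$ has distribution $\gamma_t(I_t)$. The controller is not told $\gamma$. With $Q,Q_f\succeq0$ and $R\succ0$, the cost is
$$J(\pi,\gamma)=\mathbb E\Big[x_T^\top Q_fx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big].$$

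Let $\Gamma_0\subset\Gamma_{\mathcal D}$ consist of the policies that ignore $I_t$ and keep the means $\hat w_t$, as in [4]. The two optimal costs are
$$J_0^*:=\inf_{\pi}\sup_{\gamma\in\Gamma_0}J(\pi,\gamma)\ \le\ J^*_{\rm DR}:=\inf_{\pi}\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi,\gamma).$$
Throughout,
$$\sigma^2:=\max_t\mathrm{Tr}[\hat\Sigma_t],\qquad \kappa:=\sigma/\theta,\qquad \rho^*:=(1+\kappa)^2 .$$

### C. Two Properties of the Wasserstein Ball

Let $\mathrm B(\Sigma,\hat\Sigma):=W_2(\mathcal N(0,\Sigma),\mathcal N(0,\hat\Sigma))$. The Gelbrich bound [8] says that the mean $\bar w$ and covariance $\Sigma$ of any $\mathbb P\in\mathcal D_t$ satisfy
$$\|\bar w-\hat w_t\|^2+\mathrm B^2(\Sigma,\hat\Sigma_t)\le\theta^2. \tag{1}$$
The set $\mathcal G_t:=\{\Sigma\succeq0:\mathrm B(\Sigma,\hat\Sigma_t)\le\theta\}$ is convex and compact (see [4]). By the triangle inequality, its members have trace at most $(\sigma+\theta)^2=\rho^*\theta^2$.

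The definition of $W_2$ also gives, under every $\gamma\in\Gamma_{\mathcal D}$,
$$\mathbb E\big[\mathrm{dist}(w_t,\operatorname{supp}\mathbb Q_t)^2\mid\mathcal F_t\big]\le\theta^2. \tag{2}$$
The Gelbrich bound discards this property, and our lower bounds exploit it.

## III. Tractable Approximation and Performance Guarantee

### A. Approximation with Affine Policies

Consider the purified outputs $\eta_t:=y_t-C\sum_{j<t}A^{t-1-j}Bu_j$ [9]. Policies in $\Pi$ correspond to causal functions of $\eta$. The realized cost is $\|\zeta\|^2$, where $\zeta=Gu+d$, the matrix $G$ has full column rank, and $(d,\eta)$ is linear in $(x_0,v,w)$.

Let $\Pi_{\rm aff}$ be the set of policies $u=U\eta+\bar u$ with $U$ block lower triangular. For such a policy, $\zeta=\zeta^0+F(w-\hat w)$, where $\zeta^0$ is affine in $(x_0,v)$. Define
$$f(\pi,\Omega):=\mathbb E\|\zeta^0\|^2+\mathrm{Tr}[F\Omega F^\top],\qquad\Omega\succeq0 .$$
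This function is affine in $\Omega$. It is convex in $(U,\bar u)$, and coercive because $R,M\succ0$.

Let $\mathcal G$ be the set of block diagonal matrices with blocks in $\mathcal G_t$. Let $\mathcal M$ be the set of $\Xi\succeq0$ whose $T$ diagonal blocks each have trace at most $\theta^2$. For $\alpha\in(0,1)$, put
$$\bar J_0:=\min_{\pi\in\Pi_{\rm aff}}\max_{\Sigma\in\mathcal G}f(\pi,\Sigma),\qquad
\bar J_\alpha:=\frac1{1-\alpha}\min_{\pi\in\Pi_{\rm aff}}\max_{\Sigma\in\mathcal G,\,\Xi\in\mathcal M}f\Big(\pi,\Sigma+\frac{1-\alpha}{\alpha}\Xi\Big), \tag{3}$$
with minimizers $\pi^0$ and $\pi^\alpha$. The first program is the relaxation of [4], applied to the process noise. Both programs see $\mathbb Q_t$ only through $(\hat w_t,\hat\Sigma_t)$.

### B. Optimality Gap

The adversary can always add a small Gaussian vector to the nominal noise. The next lemma shows that nonlinear control is of no use against that component.

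**Lemma 1.** *Let $w=\xi+g$, where $\xi\sim\bigotimes_t\mathbb Q_t$ and $g\sim\mathcal N(0,\Omega)$ is independent of $(x_0,v)$. Let $\mathcal E$ be an event of probability at least $1-p$, and suppose that $\xi$ is independent of $(g,x_0,v,\mathbf 1_{\mathcal E})$. Then every policy in $\Pi$ satisfies*
$$\mathbb E[\|\zeta\|^2\mathbf 1_{\mathcal E}]\ge(1-\sqrt{3p})\min_{\pi\in\Pi_{\rm aff}}f(\pi,\Omega).$$

Appendix A gives the proof. To handle the means, we combine the lemma with the shrunken Gaussian prior of Juditsky and Nemirovski [10].

**Theorem 1.** *For any nominal distributions with finite second moments and any $\alpha\in(0,1)$,*
$$\sup_{\gamma\in\Gamma_0}J(\pi^0,\gamma)\le\bar J_0\le\rho^*J_0^*, \tag{4}$$
$$\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi^\alpha,\gamma)\le\bar J_\alpha\le\frac{\max\{\rho^*,\,4\alpha^{-2}\log(5T/\alpha^2)\}}{(1-\alpha)^3}\,J^*_{\rm DR}. \tag{5}$$

*Proof.* We begin with (5). Fix $\gamma$ and write $w_t-\hat w_t=b_t+\tilde w_t$, where $b_t=\mathbb E[w_t\mid\mathcal F_t]-\hat w_t$. The $\tilde w_t$ are centered, and they are uncorrelated with one another and with $(x_0,v)$. By (1) and convexity, $\mathrm{Cov}(\tilde w)\in\mathcal G$ and $\mathbb E[bb^\top]\in\mathcal M$. The first inequality now follows from
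$$\|\zeta\|^2\le\frac{\|\zeta^0+F\tilde w\|^2}{1-\alpha}+\frac{\|Fb\|^2}{\alpha}.$$

By the minimax theorem, some feasible $\Omega=\Sigma+\frac{1-\alpha}\alpha\Xi$ satisfies $\min_{\Pi_{\rm aff}}f(\cdot,\Omega)=(1-\alpha)\bar J_\alpha$. Let $\beta\geq 1$ be the maximum in (5) divided by $1-\alpha$. Draw independently
$$g'\sim\mathcal N(0,\Sigma/\beta),\qquad b\sim\mathcal N\Big(0,\frac{1-\alpha}{\alpha\beta}\Xi\Big),$$
so that $g:=g'+b\sim\mathcal N(0,\Omega/\beta)$. Let $\mathcal E$ be the event that $\|b_t\|^2\le\alpha\theta^2$ for all $t$.

A centered Gaussian vector $Z$ with $\mathbb E\|Z\|^2\le1$ satisfies $\mathbb Ee^{\|Z\|^2/4}\le\sqrt2$, by diagonalization and Jensen's inequality. Since $\mathbb E\|b_t\|^2\le\theta^2/(\alpha\beta)$,
$$\Pr(\mathcal E^c)\le\sqrt2\,Te^{-\alpha^2\beta/4}\le\alpha^2/3 .$$
Moreover, $\mathbb E\|g'_t\|^2\le(1-\alpha)\theta^2$. Hence, for each value of $b$ in $\mathcal E$, the distributions $\mathbb Q_t*\mathcal N(b_t,\Sigma_t/\beta)$ form an admissible adversary policy. Lemma 1 and the inequality $f(\cdot,\Omega/\beta)\ge f(\cdot,\Omega)/\beta$ give $J^*_{\rm DR}\ge(1-\alpha)^2\bar J_\alpha/\beta$. This proves (5).

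For (4), repeat both steps with $b=0$, $\beta=\rho^*$, and $\mathcal E$ the sure event. The comparison adversary then belongs to $\Gamma_0$. ∎

If $\rho^*/\log(2T)\to\infty$, letting $\alpha\to0$ slowly makes the factor in (5) equal to $(1+o(1))\rho^*$.

For rational data, the convex programs (3) can be solved to exponentially small additive error in polynomial time. Such errors can be absorbed into an arbitrarily small relative one. Indeed, Lemma 1 gives $J_0^*\ge\min f(\cdot,\theta^2I/n_x)$, where $n_x$ is the state dimension. This minimum of a rational quadratic is either at least $2^{-\mathrm{poly}}$ or zero. If it is zero, then $u=0$ has zero cost against every adversary.

## IV. Lower Bounds on the Performance Guarantee

Fix $\epsilon\in(0,1)$. We rule out the guarantee
$$\sup_{\gamma\in\Gamma_0}J(\pi,\gamma)\le(1-\epsilon)\,\rho^*J^*_{\rm DR}. \tag{6}$$
It pairs the weaker adversary with the larger benchmark. Its failure therefore rules out the factor $(1-\epsilon)\rho^*$ in both games.

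### A. Designs Based on Finitely Many Moments

A natural refinement of the Gelbrich bound would keep moments of order three and above. In the worst case, this gains nothing.

**Theorem 2.** *Fix $\sigma,\theta>0$ and an integer $k\ge2$. There are a plant and cost with $T=2$, and a family of finitely supported nominal distributions of total variance $\sigma^2$, with the following properties. All members of the family have the same moments up to order $k$, and every $\pi\in\Pi$ violates (6) for some member.*

A design that reads only $k$ moments returns one policy for the entire family. Among such designs, the constant in (4) is therefore best possible for every $\kappa>0$. The proof, in Appendix B, randomly rotates a moment-matching distribution, a device familiar from statistical lower bounds [12].

### B. Polynomial-Time Controllers

We now give the controller the nominal distribution explicitly. For rational $\delta>0$, let $\mathcal C_\delta$ be the class of rational instances with a scalar input, $T$ written in unary, and
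$$\mathbb Q_t\equiv\mathrm{Unif}\{-\sigma e_1,\sigma e_1\},\qquad\kappa=\lceil T^\delta\rceil .$$

A *polynomial-time controller* is a deterministic algorithm that receives the instance and $y_0,\dots,y_t$, rounded to polynomially many binary places. It returns $u_t$ in time polynomial in the length of this input. A controller *with advice* also receives a polynomial-length string that depends arbitrarily on the instance. Advice models an offline design phase of unlimited duration.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and a rational $\delta>0$. Each hypothesis below refers to all instances in $\mathcal C_\delta$ with sufficiently large $T$.*

*(a) If a deterministic polynomial-time algorithm computes a number $\hat J$ with $J^*_0\le\hat J\le(1-\epsilon)\rho^*J^*_{\rm DR}$, then $\mathrm P=\mathrm{NP}$.*

*(b) If a polynomial-time controller satisfies (6), then $\mathrm{NP}=\mathrm{RP}$.*

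*(c) If a polynomial-time controller with advice satisfies (6), then $\mathrm{UP}\subseteq\mathrm{P/poly}$. In particular, integers can then be factored by polynomial-size circuits.*

On $\mathcal C_\delta$, Theorem 1 achieves $(1+\epsilon)\rho^*$ for large $T$. Thus, unless $\mathrm{NP}=\mathrm{RP}$, $\rho^*$ is the asymptotically exact polynomial-time threshold on this class for the WDRC problem of [1].

The proof passes through a decoding problem. For $H\in\mathbb F_q^{p\times m}$, $h\in\mathbb F_q^m$, and an integer $1\le W\le m$, call $(H,h,W)$ *$D$-separated* if
$$H\nu=0\ \text{ and }\ \mathrm{wt}(\nu)\le DW\quad\Longrightarrow\quad h^\top\nu=0\qquad(\nu\in\mathbb F_q^m).$$
In that case, the syndrome $H\nu$ of a sufficiently sparse vector determines the symbol $h^\top\nu$.

**Lemma 2.** *Fix a prime $q$ and an integer $D\geq 1$. Suppose we are given a 3-CNF formula in $z\in\{0,1\}^N$, a set of variables designated public, and an affine function $c:\{0,1\}^N\to\mathbb F_q$. One can compute $(H,h,W)$ in polynomial time such that:*

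*(i) Each satisfying $z$ has a vector $\nu(z)\in\{0,1\}^m$ of weight $W$ with $h^\top\nu(z)=c(z)$. The syndrome $H\nu(z)$ is computable in polynomial time from the public part of $z$ alone.*

*(ii) If satisfying assignments with equal public parts have equal values of $c$, then $(H,h,W)$ is $D$-separated.*

This is a variant of the reduction of Kudria and Luo [13] from unique satisfiability to bounded distance decoding, and we claim no novelty for the hardness of decoding. We need the code to be independent of the public values, so Appendix C gives a full proof. It draws on low-rank moment matrices [14], rank-to-weight encodings [15], and flat extension [16].

The central step realizes the decoding problem inside a linear plant. Sums of two-point disturbances produce wide integer-valued noise, through which a linear sensor reveals essentially only residues. The controller must cancel a sign that appears masked by $h^\top\nu$, where the adversary chooses $\nu$.

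**Lemma 3.** *Fix a prime $q\ge11$ and a rational $\delta>0$. From $(H,h,W)$ one can construct in polynomial time an instance in $\mathcal C_\delta$ with $\rho^*\theta^2=1$ and $T$ above any prescribed constant. There are also distributions $\mathbb M_{s,j}$ of $(y_0,\dots,y_{T-1})$, indexed by $s\in\mathbb F_q^p$ and $j\in\mathbb F_q$, whose rounded versions can be sampled in polynomial time to any fixed TV accuracy. They have the following properties.*

*(i) If $(H,h,W)$ is $4096q$-separated, then $J^*_{\rm DR}\le(1+9/q)^2\theta^2$.*

*(ii) For $\pi\in\Pi$, let $\psi(y_0,\dots,y_{T-1})$ be its last input clipped to $[-1,1]$, and set*
$$V_\pi(s,c):=\tfrac12\int(1+\psi)^2\,d\mathbb M_{s,c}+\tfrac12\int(1-\psi)^2\,d\mathbb M_{s,c+1}.$$
*Every $\nu\in\{0,1\}^m$ of weight $W$ has an adversary $\gamma_\nu\in\Gamma_0$ such that $J(\pi,\gamma_\nu)\ge V_\pi(H\nu,h^\top\nu)-4/q$ for all $\pi$.*

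The construction is given in Appendix D.

*Proof of Theorem 3.* Choose a prime $q\ge11$ with
$$(1-\epsilon)(1+9/q)^2+4/q\le1-\epsilon/2, \tag{7}$$
and put $D=4096q$. For every $\pi$ and $s$,
$$\max_cV_\pi(s,c)\ge\frac1q\sum_{c}V_\pi(s,c)=\frac1q\sum_j\int(1+\psi^2)\,d\mathbb M_{s,j}\ge1. \tag{8}$$

*(a)* Given a 3-CNF formula, add $q-1$ unconstrained variables and let $c$ be their sum. Declare no variable public, and apply Lemmas 2 and 3.

If the formula is unsatisfiable, the hypothesis of Lemma 2(ii) holds vacuously, so $\hat J\le(1-\epsilon)(1+9/q)^2$. If it is satisfiable, the vectors $\nu(z)$ share one syndrome and realize every value of $c$. Then (8) gives $\hat J\ge J^*_0\ge1-4/q$. By (7), $\hat J$ decides satisfiability.

*(b), (c)* Let $\mathsf V(\mathsf x,\mathsf y)$ be a Boolean circuit that accepts at most one witness $\mathsf y$ for each input $\mathsf x$. We show how to find that witness.

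Extend the circuit to read a list of $q$ strings, indexed by $\mathbb F_q$ and no longer than $\mathsf y$. Let it compute the index $c$ of the first string that is a prefix of $\mathsf y$, with $c=0$ if there is none. Introduce a variable for each gate and require acceptance. This gives a 3-CNF formula in which $c$ is an affine function of the variables. Declare $\mathsf x$ and the list public.

Each public part has at most one satisfying extension, so Lemmas 2(ii) and 3(i) apply. The resulting control instance depends on $\mathsf V$, but not on $\mathsf x$ or the list.

Suppose $\mathsf x$ has a witness, and let $\pi$ be the hypothesized controller. For any list, we can compute the syndrome $s$ of the satisfying extension $z$. By (6), (7), and Lemma 3,
$$V_\pi(s,c(z))\le1-\epsilon/2 .$$
Run the controller on samples from the $\mathbb M_{s,j}$ to estimate all $q$ numbers $V_\pi(s,\cdot)$ within $\epsilon/5$, with exponentially small failure probability. By (8), an index with the largest estimate has true value at least $1-2\epsilon/5$. It therefore differs from $c(z)$.

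We can thus exclude one value of $c(z)$. The pruning argument for membership comparable sets [17] now finds the witness. Maintain at most $q-1$ distinct strings of equal length, one of which is a prefix of $\mathsf y$, starting from the empty string. Extend each string by both bits. While at least $q$ strings remain, apply the test to $q$ of them and delete the one it names. The true prefix is never deleted. At full length, check the survivors with $\mathsf V$. This takes randomized polynomial time and never returns a false witness.

For (b), let $\mathsf V$ be a formula with at most one satisfying assignment, with $\mathsf x$ empty. By the Valiant–Vazirani theorem [18], a one-sided randomized polynomial-time algorithm for this promise problem implies $\mathrm{NP}=\mathrm{RP}$.

For (c), let $\mathsf V$ be the verifier of a UP language on inputs of a given length. A single control instance, and hence a single advice string, serves all these inputs. Amplifying the success probability and fixing the random bits [19] gives polynomial-size circuits. The decision version of factoring lies in UP, with the sorted prime factorization as its witness. ∎

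## V. Conclusions and Future Work

Keeping two moments loses at most a factor $(1+\sigma/\theta)^2$ against nonadaptive mean-preserving adversaries. The same holds asymptotically against the adversary of [1] when this factor dominates $\log(2T)$. No fixed number of additional moments improves the worst case. When $\sigma/\theta$ is a power of $T$, neither does any polynomial-time controller, unless $\mathrm{NP}=\mathrm{RP}$.

The computational threshold for constant $\sigma/\theta$ is not determined here. Our examples also have high dimension and large gains, and the degree of the polynomial reduction grows rapidly with $1/\epsilon$. Better guarantees may be possible for low-dimensional or well-conditioned plants.

## Appendix: Proofs

### A. Proof of Lemma 1

Factor $G^\top G=\Delta^\top\Delta$ with $\Delta$ lower triangular and invertible. Put $\tilde d=\Delta^{-\top}G^\top d$, and let $d^\perp$ be the component of $d$ orthogonal to the range of $G$. Then
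$$\|\zeta\|^2=\|d^\perp\|^2+\sum_t\|(\Delta u)_t+\tilde d_t\|^2, \tag{9}$$
and $(\Delta u)_t$ is a function of $\eta_{0:t}$.

Given $\xi$, the vector $(d,\eta)$ is Gaussian with a covariance that does not depend on $\xi$. Hence $\varepsilon_t:=\mathrm{Tr}\,\mathrm{Cov}(\tilde d_t\mid\xi,\eta_{0:t})$ is a constant. Consider the Gaussian model in which $\xi$ is replaced by $\hat w$, and let $\varepsilon_\perp$ be the value of $\mathbb E\|d^\perp\|^2$ there. In that model, the policy $(\Delta u)_t=-\mathbb E[\tilde d_t\mid\eta_{0:t}]$ is causal and affine. Thus $\min f(\cdot,\Omega)\le\varepsilon_\perp+\sum_t\varepsilon_t$.

Each term $Z$ of (9) is the squared norm of a Gaussian vector conditionally on $\mathcal H$, where $\mathcal H=\xi$ for the first term and $\mathcal H=(\xi,\eta_{0:t})$ for term $t$. Therefore $\mathbb E[Z^2\mid\mathcal H]\le3\,\mathbb E[Z\mid\mathcal H]^2$, and the Cauchy–Schwarz inequality gives
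$$\mathbb E[Z\mathbf 1_{\mathcal E}\mid\mathcal H]\ge\Big(1-\sqrt{3\Pr(\mathcal E^c\mid\mathcal H)}\Big)_+\mathbb E[Z\mid\mathcal H].$$
For term $t$, use $\mathbb E[Z\mid\mathcal H]\ge\varepsilon_t$ and concavity of the square root. For the first term, use $\Pr(\mathcal E^c\mid\xi)\le p$ and Jensen's inequality $\mathbb EZ\ge\varepsilon_\perp$. Summing proves the lemma. ∎

### B. Proof of Theorem 2

Let $r=\sigma+\theta$ and $\mu=r^2/\sqrt n$, where the dimension $n$ will tend to infinity. Take
$$A=B=nI,\quad C=I,\quad M=\mu I,\quad x_0=0,\quad Q=0,\quad Q_f=R=n^{-2}I .$$
Tchakaloff's theorem [11] states that a compactly supported distribution on $\mathbb R^n$ shares its moments up to order $k$ with a distribution on at most $\binom{n+k}k\le(n+1)^k$ points of its support. Apply it to the uniform distribution on the sphere of radius $\sigma$. Let $\mathbb Q^O$ be the image of the result under an orthogonal matrix $O$, and use it at both stages. All $\mathbb Q^O$ are centered and have the same moments up to order $k$.

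*The optimal cost.* Take $u_0=0$ and $u_1=-\hat a$, where $\hat a$ is the atom nearest to $y_1=w_0+v_1$. Let $a$ be the atom nearest to $w_0$. Expanding $\|y_1-\hat a\|^2\le\|y_1-a\|^2$ gives
$$\|w_0-\hat a\|^2\le\|w_0-a\|^2+2v_1^\top(\hat a-a).$$
Since $v_1$ is independent of $a$, (2) and the Gaussian maximal inequality yield
$$\mathbb E\|w_0-\hat a\|^2\le\theta^2+2\sigma\sqrt{2\mu k\log(n+1)}.$$
The realized cost is $\|w_0-\hat a+w_1/n\|^2+\sigma^2/n^2$. Hence $J^*_{\rm DR}\le\theta^2+o(1)$, uniformly in $O$.

*The cost of a fixed policy.* Let $\gamma^O\in\Gamma_0$ dilate $\mathbb Q^O$ by $r/\sigma$ at stage 0 and leave stage 1 nominal. Put $Y=w_0+v_1$. As $w_1$ is centered and independent of the past,
$$J(\pi,\gamma^O)\ge\mathbb E\|w_0-\psi(v_0,Y)\|^2$$
for a function $\psi$ that depends only on $\pi$. Average over Haar-distributed $O$. Then $w_0$ is uniform on the sphere of radius $r$, and the average cost is at least $r^2-\mathbb E\|\mathbb E[w_0\mid Y]\|^2$.

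Given $Y$, the cosine $t$ of the angle between $w_0$ and $Y$ has density proportional to $(1-t^2)^{(n-3)/2}e^{\lambda t}$, where $\lambda=r\|Y\|/\mu$. Integration by parts gives $\mathbb E[t\mid Y]=\frac\lambda{n-1}\mathbb E[1-t^2\mid Y]$. By symmetry, $\mathbb E[w_0\mid Y]$ is parallel to $Y$, so
$$\mathbb E\|\mathbb E[w_0\mid Y]\|^2\le\frac{r^4(r^2+n\mu)}{(n-1)^2\mu^2}=\frac{r^2n(1+\sqrt n)}{(n-1)^2}\to0 .$$
Thus every $\pi$ has cost at least $r^2-o(1)=\rho^*\theta^2-o(1)$ for some $O$, with an error term independent of $\pi$. For large $n$, this contradicts (6). ∎

### C. Proof of Lemma 2

Let $\mathcal P_j$ be the space of functions $\{0,1\}^N\to\mathbb F_q$ of degree at most $j$. Fix the constants
$$r=2D+1,\qquad d=2r+3,\qquad k=2rd\cdot4^{2rd}.$$

Take an extension field $\mathbb K$ of $\mathbb F_q$ with $2N\le|\mathbb K|\le2qN$. With $z_0:=1$, let $\mathcal S$ be the list of affine functions
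$$\sum_{i=0}^N\mathrm{tr}_{\mathbb K/\mathbb F_q}(\beta\alpha^i)\,z_i,\qquad\alpha,\beta\in\mathbb K .$$
A nonzero linear functional $\lambda$ on $\mathcal P_1$ sends such a function to $\mathrm{tr}(\beta\sum_i\lambda(z_i)\alpha^i)$. For random $\alpha,\beta$, this is nonzero with probability at least $\frac12(1-\frac1q)\ge\frac14$. Hence $\mathcal S$ spans $\mathcal P_1$. By induction, a nonzero multilinear form on $(\mathcal P_1)^j$ is nonzero on at least a fraction $4^{-j}$ of $\mathcal S^j$.

*Construction.* For a linear functional $\Lambda$ on $\mathcal P_{kq}$, define
$$\mathrm{Enc}(\Lambda)_{\ell,a}:=\Lambda(\mathbf 1[\ell(z)=a]),\qquad(\ell,a)\in\mathcal S^k\times\mathbb F_q^k .$$
The indicator equals $\prod_i(1-(\ell_i(z)-a_i)^{q-1})$, so it lies in $\mathcal P_{kq}$. For every $F:\mathbb F_q^k\to\mathbb F_q$,
$$\Lambda(F\circ\ell)=\sum_aF(a)\,\mathrm{Enc}(\Lambda)_{\ell,a}. \tag{10}$$
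Products of $k$ members of $\mathcal S$ span $\mathcal P_k$. For each $f\in\mathcal P_k$, we can therefore compute a row vector that maps $\mathrm{Enc}(\Lambda)$ to $\Lambda(f)$ for all $\Lambda$.

Let $\mathcal V$ be the space of $\Lambda$ such that $\Lambda(\phi f)=0$ whenever $f\in\mathcal P_r$ and $\phi\in\mathcal P_3$ is the indicator that a clause is violated. The rows of $H$ are parity checks defining $\mathrm{Enc}(\mathcal V)$, together with the rows of all monomials of degree at most $r$ in the public variables, including $1$. Let $h^\top$ be the row of $c$, and let $W=|\mathcal S|^k$. All of this is linear algebra of polynomial size.

For (i), encode evaluation at $z$. The result has exactly one entry 1 for each $\ell$, and zeros elsewhere. Its syndrome consists of zeros and values of public monomials.

For (ii), suppose $H\nu=0$ and $\mathrm{wt}(\nu)\le DW$. Then $\nu=\mathrm{Enc}(\Lambda)$ for some $\Lambda\in\mathcal V$. Let $r_j$ be the rank of the form $(f,f')\mapsto\Lambda(ff')$ on $\mathcal P_j$.

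*Step 1: $r_d<r$.* Suppose otherwise. Then $\det[\Lambda(f_if'_j)]_{i,j\le r}$, where each $f_i$ and $f_j'$ is a product of $d$ affine functions, is a nonzero multilinear form in its $2rd$ factors. Split a random $\ell\in\mathcal S^k$ into $4^{2rd}$ groups of this size. With probability at least $1-1/e>1/2$, some group makes the determinant nonzero.

By (10), the corresponding matrix is a sum of matrices of rank at most one, one for each nonzero $\nu_{\ell,a}$. Such an $\ell$ therefore contributes at least $r$ nonzero entries. This gives $\mathrm{wt}(\nu)\ge rW/2>DW$, a contradiction.

*Step 2: $\Lambda$ is a short combination of evaluations.* The ranks are nondecreasing, so $r_j=r_{j+1}$ for some $j$ with $r+3\le j<d$. Let $E$ be the quotient of $\mathcal P_{j+1}$ by the radical of the form, with its induced nondegenerate form $\langle\cdot,\cdot\rangle$. Then $\dim E<r$, and $\mathcal P_j$ maps onto $E$ because the two ranks agree.

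For $f\in\mathcal P_j$, set $Z_i[f]:=[z_if]$. The identity $\langle[z_if],[f']\rangle=\langle[f],[z_if']\rangle$ for $f,f'\in\mathcal P_j$ shows that $Z_i$ is well defined and self-adjoint. Consequently,
$$\langle Z_iZ_l[f],[f']\rangle=\Lambda(z_iz_lff').$$
Thus the $Z_i$ commute and satisfy $Z_i^2=Z_i$. The space $E$ is the direct sum of their joint eigenspaces, indexed by points of $\{0,1\}^N$.

For $f\in\mathcal P_j$, we have $\Lambda(f)=\langle f(Z)[1],[1]\rangle$. Decomposing $[1]$ along the eigenspaces gives
$$\Lambda(f)=\sum_{z\in\mathcal Z}\lambda_zf(z)\qquad(f\in\mathcal P_j),$$
with $|\mathcal Z|<r$ and all $\lambda_z\ne0$.

*Step 3: $\Lambda(c)=0$.* For $z\in\mathcal Z$, some product $f$ of fewer than $r$ literals equals 1 at $z$ and vanishes on the rest of $\mathcal Z$. Then $0=\Lambda(\phi f)=\lambda_z\phi(z)$ for every clause, so $z$ is satisfying.

Group $\mathcal Z$ by public part. A product of fewer than $r$ public literals isolates any one group, so $H\nu=0$ forces its coefficients to sum to zero. Since $c$ is constant on each group, $h^\top\nu=\Lambda(c)=0$. ∎

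### D. Proof of Lemma 3

*Parameters.* Put $\kappa=\lceil T^\delta\rceil$, $\theta=1/(1+\kappa)$, $\sigma=1-\theta$, and
$$n_b=m+p+1,\qquad\beta=\lceil\sqrt{qW}\rceil,\qquad\tau=\frac1{2q^2(m+1)} .$$
Let $K$ be the least odd integer with $2^{-K}\le\theta^4$. Let $L$ be the least power of two with $L\ge4q^2WKn_b$. Choose $T$ so that
$$\kappa\ge q,\qquad32n_bL^2\le\kappa^2\tau^2,\qquad1+K(1+n_b\log_2L)\le S:=T-2. \tag{11}$$
Since $K=O(\log T)$, these conditions hold once $T$ exceeds a fixed polynomial in $m+p$.

*The measurement.* Write the first $m+1$ coordinates of $w_t$ as $\omega_t=(a_t,\tilde\omega_t)\in\mathbb R\times\mathbb R^m$. The quantity to be cancelled is $X:=a_0$.

After stage 0, reserve $K$ consecutive blocks of $1+n_b\log_2L$ stages each. The first stage $t$ of a block supplies $n:=\beta\tilde\omega_t/\theta$. The remaining stages supply a *pad* $r\in\mathbb R^{n_b}$. Each coordinate of the pad has the form
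$$\sum_{i=0}^{\log_2L-1}2^i\,\frac{1+a_{t_i}/\sigma}2$$
and uses its own stages $t_i$. Under the nominal distribution, these coordinates are independent and uniform on $\{0,\dots,L-1\}$. The signal of the block is
$$\Big(n,\ \frac{Hn}q,\ \frac{X/2+h^\top n}q\Big)+r. \tag{12}$$
The $K$ signals, stacked, equal $\sum_{t<S}\Phi_t\omega_t+\frac{L-1}2\mathbf 1$ for rational matrices $\Phi_t$ with polynomially bounded entries.

*The plant.* The state consists of $x^0,\dots,x^S\in\mathbb R^{m+1}$, then $o^0,\dots,o^S\in\mathbb R^{Kn_b}$, and a scalar $\chi$. For a large integer $g$, the update before adding the disturbance is
$$x^0\leftarrow0,\qquad x^1\leftarrow gx^0,\qquad x^i\leftarrow x^{i-1}\ \ (i\ge2),$$
$$o^0\leftarrow0,\qquad o^i\leftarrow o^{i-1}\ \ (i\ge1),\qquad\chi\leftarrow e_1^\top x^S-gu .$$
Set
$$Cx=\frac1g\Big(o^S+\sum_{t<S}\Phi_tx^{S-t}\Big),\quad M=g^{-2}I,\quad Q=0,\quad R=g^{-2},\quad x^\top Q_fx=\chi^2/g^2 .$$
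Initially the $o^i$ are independent $\mathcal N(0,g^4I)$ vectors, and all other coordinates vanish. The $o^i$ blind the sensor at times $0,\dots,S$, after which their initial values have left the system.

Following the shifts gives
$$y_{T-1}=\sum_{t<S}\Phi_t\omega_t+\Delta,\qquad\chi_T/g=X-u_{T-1}+\Delta' .$$
Here $g\Delta$ and $g\Delta'$ are linear in the disturbances and the standard Gaussian vector $gv_{T-1}$. Their coefficients are polynomially bounded and do not depend on $g$. Every admissible adversary has $\mathbb E\|w_t\|^2\le(\sigma+\theta)^2=1$. A polynomially large $g$ therefore ensures, for all $\gamma\in\Gamma_{\mathcal D}$,
$$\Pr(\|\Delta\|_\infty>\tau/2)\le\theta^4,\qquad(\mathbb E\Delta'^2)^{1/2}+1/g\le\theta^2. \tag{13}$$

*Proof of (i).* The controller applies zero until time $T-1$. It then adds $\frac{L-1}2\mathbf 1$ to $y_{T-1}$ and processes each block $(Y^1,Y^2,Y^3)$ as follows.

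1. Set $f=Y^1-\mathrm{round}(Y^1)$.
2. Round $qY^2-Hf$ and reduce it modulo $q$. Let $\hat\nu$ be a minimum-weight vector with this syndrome, or zero if none exists.
3. Reduce $2(qY^3-h^\top f-h^\top\hat\nu)$ modulo $2q$ into $[-q,q)$, and vote for its sign. Zero counts as positive.

The last input $u$ is $\sigma$ times the majority vote.

Fix $\gamma\in\Gamma_{\mathcal D}$. Call a block *good* if $\|n\|^2\le128qW$ and every pad coordinate is within $\tau/2$ of an integer. Condition on the past at the start of the block. By (2), $\mathbb E\|n\|^2\le\beta^2\le4qW$. By (2) and Minkowski's inequality, the distance from each pad coordinate to $\mathbb Z$ has root mean square at most $L/(2\kappa)$. By Markov's inequality and (11), the block is bad with conditional probability at most
$$\frac1{32}+\frac{n_bL^2}{\kappa^2\tau^2}\le\frac1{16}.$$
Hence a majority of blocks are bad with probability at most $2^K16^{-K/2}\le\theta^4$. Let $\mathcal E$ be the event that a majority are good and $\|\Delta\|_\infty\le\tau/2$. Then $\Pr(\mathcal E^c)\le2\theta^4$.

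On $\mathcal E$, a good block equals the first term of (12), plus an integer vector, plus an error $(\varepsilon^1,\varepsilon^2,\varepsilon^3)$ with entries at most $\tau$ in magnitude. The vector $\nu':=n+\varepsilon^1-f$ is integral. If $\nu'_i\ne0$, then $|n_i|\ge\frac12-\tau\ge\frac14$. Thus
$$\mathrm{wt}(\nu')\le16\|n\|^2\le2048qW .$$

Next,
$$qY^2-Hf\equiv H\nu'+(q\varepsilon^2-H\varepsilon^1)\pmod q,$$
and the error has entries at most $q(m+1)\tau<1/2$ in magnitude. Step 2 therefore recovers the syndrome of $\nu'$. Over $\mathbb F_q$, the difference $\hat\nu-\nu'$ lies in $\ker H$ and has weight at most $4096qW$. Separation gives $h^\top\hat\nu\equiv h^\top\nu'\pmod q$. Consequently,
$$2(qY^3-h^\top f-h^\top\hat\nu)\equiv X+2(q\varepsilon^3-h^\top\varepsilon^1)\pmod{2q},$$
with an error of magnitude at most $2q(m+1)\tau=1/q$.

Write $d(X)=\mathrm{dist}(X,\{\pm\sigma\})$. On $\mathcal E$, if $1/q<|X|<q-1$, every good block votes for the sign of $X$, and $|X-u|=d(X)$. For all other $X$, either choice $u=\pm\sigma$ satisfies $|X-u|\le\frac{q+2}{q-2}d(X)$, because $\frac12\le\sigma\le1$. Off $\mathcal E$, we still have $|X-u|\le d(X)+2$. Combining these bounds with (2), (13), and $\theta\le1/q$ gives
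$$\sqrt{J(\pi,\gamma)}\le\frac{q+2}{q-2}\,\theta+2\sqrt2\,\theta^2+\theta^2\le\Big(1+\frac9q\Big)\theta .$$

*Proof of (ii).* Define $\gamma_\nu$ by two changes to the nominal distributions. At stage 0, make $X$ uniform on $\{\pm1\}$, which moves each atom by $\theta$. At the first stage of each block, independently of everything else, choose $\tilde\omega_t$ so that
$$n=\begin{cases}\nu&\text{with probability }1-1/q,\\(1-q)\nu&\text{with probability }1/q .\end{cases}$$
Then $\mathbb En=0$ and $\mathbb E\|n\|^2=(q-1)W\le\beta^2$, so $\gamma_\nu\in\Gamma_0$. In both cases $n\equiv\nu\pmod q$.

Define $\mathbb M_{s,j}$ as follows. The outputs $y_0,\dots,y_S$ are independent $\mathcal N(0,(g^2+g^{-2})I)$ vectors. Independently, each block of $y_{T-1}+\frac{L-1}2\mathbf 1$ is
$$\Big(0,\ \frac sq,\ \frac{j-1/2}q\Big)+r+v, \tag{14}$$
with a fresh nominal pad $r$ and fresh noise $v\sim\mathcal N(0,g^{-2}I)$. Only uniform bits and Gaussians are involved, which gives the sampling claim.

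Let $s=H\nu$ and $j=h^\top\nu+(X+1)/2$ in $\mathbb F_q$. Under $\gamma_\nu$, we have $\Delta=v_{T-1}$ and $\Delta'=0$. We compare the distribution of the outputs given $X$ with $\mathbb M_{s,j}$.

For $t\le S$, the output $y_t$ is a signal plus an independent $\mathcal N(0,(g^2+g^{-2})I)$ vector. The signal has a polynomial bound that does not depend on $g$, and the Gaussian vectors are independent of $(w,y_{T-1})$. Enlarging $g$ polynomially, we may delete all these signals at a total TV cost of at most $1/(2q)$.

For the last output, condition also on the vectors $n$. The first terms of (12) and (14) differ by an integer vector with entries at most $2qW$ in magnitude. Shifting the uniform distribution on $\{0,\dots,L-1\}$ by an integer $i$ changes it by at most $|i|/L$ in TV. Replacing (12) by (14) in all blocks therefore costs at most $2qWKn_b/L\le1/(2q)$.

Given $X$, the outputs are thus within TV distance $1/q$ of $\mathbb M_{s,j}$. The realized cost is at least $(X-\psi)^2$, which lies in $[0,4]$. Averaging over $X=\pm1$ gives $J(\pi,\gamma_\nu)\ge V_\pi(H\nu,h^\top\nu)-4/q$. ∎
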